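# Learning τ-CDNF from One Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Bshouty's theorem on learning τ-CDNF. Suppose that $f$ has a DNF with $t$ terms and that $s$ clauses implied by $f$ approximate it within $\tau$ under a distribution $D$. Then $f$ is learnable with membership queries to error $\tau+\epsilon$ in polynomial time. The proof consists of two greedy loops on one sample, followed by one union bound. It needs no monotone theory and no matchings, and it uses $O(stn/\epsilon^2+\ln(1/\delta)/\epsilon)$ examples.

We then derive the parallel version, with maximal matchings in place of maximum matchings, and the consequences for decision trees and weak learning.

## 1 Introduction

No polynomial time algorithm is known for PAC-learning DNF with membership queries under an arbitrary distribution (see [ANPS25] for recent progress). Bshouty [Bs93] introduced the monotone theory and used it to learn functions that have both a small DNF and a small CNF. In [Bs95] he showed that the CNF may be large, provided that a few of its clauses approximate the target. His main result, Theorem 14 there, gives error $\tau+\epsilon$ in polynomial time from

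$$O\left(\frac{s}{\epsilon^2}\left(tn+\ln\frac1\epsilon+\ln^2 s+\ln^2\frac1\delta\right)\right)\tag{1}$$

examples. He also parallelized the algorithm.

The proof in [Bs95] has several stages. A first sample is shown to be an approximate monotone basis, by separating heavy clauses from light ones. For each basis element, a second sample and a sequence of maximum matchings give a one-sided approximation of a monotone extension of the target. A composition lemma then adds up the errors.

Here we work deterministically on a single sample. For each negative example $a$ we build a DNF $H_a$ with at most $t$ terms. It accepts the positive examples and rejects every assignment that shares a falsified clause with $a$. We keep conjoining formulas $H_a$ as long as one of them rejects many new examples. Probability enters only once, for the final hypothesis. So we need no approximate basis, no error bound for an individual $H_a$, and no composition lemma. The number of examples is within (1), whereas the algorithm in Figure 1 of [Bs95] actually draws $\Omega(stn\,\epsilon^{-2}\ln(2s/\delta))$.

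Several ingredients come from earlier work. The form of the hypothesis, and the link between a negative example and the clauses it falsifies, are from [Bs93]. The step that merges two positive assignments is that of [Bs95] in other coordinates. Intersections of examples tested by a query already appear in [AFP92]. Feldman and Shoham [FS22] describe monotone extensions by subcubes, and we use that view. Combining a greedy cover with Occam's razor [BEHW87] is a classical method [H88]. Our contribution is the direct argument that joins these ingredients for every $\tau$.

One point about the statement needs care. Theorem 14 of [Bs95] calls its hypothesis "depth two". The hypothesis analysed in its proof (Theorem 8 and Section 4 there) is a conjunction of DNFs, which has two levels of gates above the terms and three above the literals. Ours has the same form, and we do not claim to output a CNF or a DNF. Step 7.3 of the figure in [Bs95] has its connectives interchanged. Read literally, it returns $x_1\wedge x_2$ for the target $x_1\vee x_2$ once all four assignments have been sampled.

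Section 2 fixes the model. Section 3 contains the probabilistic argument, and Section 4 constructs $H_a$. Section 5 proves the main theorem and its parallel version, and Section 6 deduces weak learning. The lower bound for exact learning in [Bs95] is a separate result, which we do not treat.

## 2 The Model

The target is a function $f:\{0,1\}^n\to\{0,1\}$, and $D$ is an unknown distribution on $\{0,1\}^n$. An assignment $x$ is *positive* if $f(x)=1$ and *negative* otherwise. The learner can draw independent examples from $D$, labelled by $f$. It can also ask for $f(x)$ at any $x$, which is a *membership query*. A function $h$ *accepts* $x$ if $h(x)=1$ and *rejects* it otherwise. Its *error* is $\Pr_D[h\ne f]$. Examples are always counted with multiplicity.

Throughout, $f$ is a *τ-CDNF*. This means that $f$ has a DNF with at most $t$ terms and that there is a CNF $g=C_1\wedge\cdots\wedge C_s$ with

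$$f\Rightarrow g\qquad\text{and}\qquad\Pr_D[f\neq g]\le\tau .$$

The condition $f\Rightarrow g$ says exactly that $C_1,\ldots,C_s$ belong to some CNF for $f$. As in [Bs95], the learner is given $n,s,t\ge1$ and $0<\epsilon,\delta<1$.

In the parallel model every processor has access to examples and queries. A parallel algorithm is *efficient* if it uses polynomially many processors and polylogarithmic time in $n,s,t,1/\epsilon,1/\delta$.

## 3 Fitting the Sample

For a sample of $N$ examples put

$$\theta=\frac{\epsilon N}{2s}.$$

**Definition 1.** A function *fits* the sample if it accepts all positive examples and, for each $i$, accepts at most $\theta$ of the examples that falsify $C_i$.

We show that a small formula that fits the sample has small error. We use the Chernoff bound: a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

**Lemma 1.** Let $k\ge1$ be an integer, and draw

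$$N=N(k,\delta)=\left\lceil\frac8\epsilon\left(2ktn+\ln\frac1\delta\right)\right\rceil$$

examples. With probability at least $1-\delta$, every conjunction of at most $k$ DNFs, each with at most $t$ terms, that fits the sample has error at most $\tau+\epsilon$.

**Proof.** For such a conjunction $h$ let

$$E_h=\{x: h(x)\ne f(x)=g(x)\}.$$

If $h$ fits the sample, then every example in $E_h$ is negative, so it falsifies some $C_i$ and is accepted by $h$. Hence $E_h$ contains at most $s\theta=\epsilon N/2$ examples.

Now fix an $h$ with error greater than $\tau+\epsilon$. Then $\Pr_D[E_h]>\epsilon$, so by the Chernoff bound $h$ fits the sample with probability at most $e^{-\epsilon N/8}$.

A term is a subset of the $2n$ literals, and shorter formulas can be padded with contradictory or empty terms. So there are at most $4^{ktn}$ functions $h$, and $4^{ktn}e^{-\epsilon N/8}\le\delta$. $\Box$

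## 4 Learning $H_a$

A *subcube* is a set of assignments obtained by fixing some coordinates. The assignments that satisfy a term form a subcube, and so do those that falsify a clause. Let $[a,x]$ be the smallest subcube that contains $a$ and $x$. It fixes the coordinates on which they agree. Writing $\mathrm{maj}$ for the bitwise majority, we have:

$$\text{a subcube that contains two of }a,u,v\text{ contains }\mathrm{maj}(a,u,v).\tag{2}$$

Indeed, those two assignments decide the majority in every fixed coordinate.

**Lemma 2.** Given an assignment $a$ and a list $B$ of positive assignments, we can find, with membership queries and in time $\mathrm{poly}(n,|B|)$, a DNF $H_a$ with at most $t$ terms such that

1. $H_a$ accepts every $b\in B$;
2. if $a$ falsifies $C_i$, then $H_a$ rejects every assignment that falsifies $C_i$.

**Proof.** Start with the list $U=B$. Call two entries $u,v$ of $U$ *mergeable* if $\mathrm{maj}(a,u,v)$ is positive, which one query decides. While there is a mergeable pair, replace its two entries by $\mathrm{maj}(a,u,v)$. Each merge shortens $U$, and all entries stay positive.

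By (2), two entries that satisfy the same term of $f$ are mergeable. So $|U|\le t$ at the end. Define

$$H_a(x)=\bigvee_{u\in U}\ \bigwedge_{j:\,u_j\ne a_j}(x_j=u_j).$$

Thus $H_a$ accepts $x$ if and only if $[a,x]$ contains an entry of $U$.

For $b\in B$, the subcube $[a,b]$ contains an entry of $U$ at the start, namely $b$. If this entry is merged, then by (2) its replacement also lies in $[a,b]$, and so on. This proves part 1.

If $a$ and $x$ both falsify $C_i$, then all of $[a,x]$ falsifies $C_i$. Since $f\Rightarrow C_i$, this subcube contains no positive assignment, and hence no entry of $U$. This proves part 2. $\Box$

## 5 The Sequential and Parallel Algorithm

### 5.1 The Sequential Algorithm

> **One-Sample-Algorithm**
>
> 1) Let $k=\lceil 2s/\epsilon\rceil$ and draw $N=N(k,\delta)$ examples. Let $B$ be the list of positive ones.
>
> 2) For each negative example $a$, compute $H_a$ from $a$ and $B$ by Lemma 2.
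>
> 3) Set $h\leftarrow1$. While some $H_a$ rejects more than $\theta$ examples that $h$ accepts, set $h\leftarrow h\wedge H_a$.
>
> 4) Return $h$.

Figure 1: *The learner for τ-CDNF.*

The next theorem contains Theorem 14 of [Bs95], since its sample bound is within (1).

**Theorem 3.** For every τ-CDNF $f$, the algorithm in Figure 1 uses

$$O\left(\frac{stn}{\epsilon^2}+\frac1\epsilon\ln\frac1\delta\right)$$

examples and $\mathrm{poly}(n,s,t,1/\epsilon,\ln(1/\delta))$ time and membership queries. It returns a conjunction of DNFs whose error is at most $\tau+\epsilon$ with probability at least $1-\delta$.

**Proof.** Each pass through step 3 lowers the number of accepted examples by more than $\theta$. So there are at most $N/\theta\le k$ passes, and the resource bounds follow.

By Lemma 1 it remains to check that $h$ fits the sample. It accepts the positive examples by part 1 of Lemma 2. Suppose that it accepts more than $\theta$ examples that falsify $C_i$, and let $a$ be one of them. Then $a$ is negative, and by part 2 the formula $H_a$ rejects all of them. So step 3 would not have stopped. $\Box$

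This completes the proof of the main theorem.

### 5.2 The Parallel Algorithm

We must parallelize the two loops, and for both we adapt ideas of [Bs95]. That paper merges along maximum matchings, found by the randomized algebraic algorithm of [MVV87]. Matchings that are maximal under inclusion are enough.

Luby [L86] gives a deterministic algorithm that finds a maximal independent set in a graph with $m$ vertices in $O(\log^2m)$ time with $\mathrm{poly}(m)$ processors. Applied to the line graph, it finds a maximal matching within the same bounds.

**Lemma 4.** A DNF $H_a$ as in Lemma 2 can be found with polynomially many processors in time polylogarithmic in $n$ and $|B|$.

**Proof.** If $B$ is empty, take $H_a=0$. Otherwise start from $U=B$ and work in rounds. In each round, query all pairs of entries, find a maximal matching of mergeable pairs, and merge the matched pairs.

No two unmatched entries are mergeable, so at most $t$ entries are unmatched. The new list $U'$ therefore satisfies

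$$|U'|-t\le\frac{|U|-t}{2}.$$

After $\lceil\log_2|B|\rceil$ rounds we have $|U|\le t$. The proofs of parts 1 and 2 hold for any sequence of merges. $\Box$

**Theorem 5.** An efficient parallel algorithm learns every τ-CDNF to error $\tau+\epsilon$ with probability at least $1-\delta$.

**Proof.** Let $k=\lceil(2s/\epsilon)\ln(2s/\delta)\rceil$ and draw $N=N(k,\delta/2)$ examples. Return the conjunction $h$ of the $H_a$ for the negative $a$ among the first $k$ examples. By Lemma 4 this is efficient, and $h$ accepts all positive examples.

The fitting condition for $C_i$ can fail only if more than $\theta$ examples falsify $C_i$ and none of them is among the first $k$. Given the number of these examples, their positions are uniformly random. So this happens with probability at most $(1-\theta/N)^k\le\delta/(2s)$. Hence $h$ fits the sample with probability at least $1-\delta/2$, and Lemma 1 applies. $\Box$

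A decision tree with $\ell$ leaves has a DNF and a CNF of size at most $\ell$. Taking $s=t=\ell$ and $\tau=0$ gives Theorem 16 of [Bs95].

**Corollary 6.** Under every distribution, decision trees have an efficient parallel PAC-learning algorithm with membership queries.

**Remark.** Theorem 5 uses $O(stn\,\epsilon^{-2}\ln(2s/\delta))$ examples, which up to a constant is no more than the parallel algorithm of [Bs95] draws. Although nothing above needs it, the bound of Theorem 3 can also be kept in parallel, by sampling and pruning in the style of [KMVV13].

Take $k=\lceil16s/\epsilon\rceil$ and $N=N(k,\delta/2)$, and compute all the $H_a$. Start with $h=1$ and the list $R$ of negative examples. In each round, mark every $a\in R$ independently with probability $1/\theta$ and conjoin the marked $H_a$ to $h$. Then delete from $R$, simultaneously, every $x$ that $h$ rejects and every $x$ for which at most $\theta$ entries $a\in R$ have $H_a(x)=0$.

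If $R$ becomes empty, then $h$ fits the sample. For if the final $h$ accepted more than $\theta$ examples falsifying one $C_i$, then by part 2 of Lemma 2 none of them could be the first to be deleted.

An entry survives a round with probability at most $(1-1/\theta)^\theta<1/2$. So the expected total number of marks is at most $2N/\theta\le k/4$, and after $\lceil\log_2 4N\rceil$ rounds the expected size of $R$ is at most $1/4$. By Markov's inequality, with probability at least $1/2$ the list is then empty and there were at most $k$ marks. Run $\lceil\log_2(2/\delta)\rceil$ independent copies on the same sample, return one in which both events occur, and apply Lemma 1.

## 6 Weakly Learning DNF

Theorem 15 of [Bs95] follows from the case $s=1$. It is the next statement with $\gamma$ an inverse power of $n$.

**Theorem 7.** Suppose that $f$ has a DNF with at most $t$ terms and implies a clause $C$ with $\Pr_D[C=0]\ge\gamma>0$. Given $\gamma$, we can find with probability at least $1-\delta$ a hypothesis with error at most $1/2-\gamma/4$, using membership queries and $\mathrm{poly}(n,t,1/\gamma,\ln(1/\delta))$ time.

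**Proof.** Let $p=\Pr_D[f=0]$. Since $f\Rightarrow C$, we have $\Pr_D[f\ne C]\le p-\gamma$. Run the algorithm of Figure 1, which does not need to know $\tau$, with $s=1$, $\epsilon=\gamma/4$ and confidence parameter $\delta/2$. When it succeeds, its output $h$ has error at most $p-3\gamma/4$.

The constant $0$ has error $1-p$. So one of $h$ and $0$ has error at most $1/2-3\gamma/8$. By Hoeffding's inequality, $O(\gamma^{-2}\ln(2/\delta))$ fresh examples estimate both errors within $\gamma/16$ with probability at least $1-\delta/2$. The hypothesis with the smaller estimate then has error at most $1/2-3\gamma/8+\gamma/8=1/2-\gamma/4$. $\Box$
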